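\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{A note on the convergence of policy iteration for semicontinuous
discounted models: a proof without the optimality equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vega-Amaya and Luque-V\'{a}squez adapted the policy iteration (PI) algorithm
to semicontinuous discounted models by replacing the cost of each policy with
its lower semicontinuous envelope before the improvement step. They proved
monotone and linear convergence to the optimal value function under a Lyapunov
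growth condition and standard compactness-continuity conditions. This note
gives a simpler proof of that theorem, with the same hypotheses and the same
rate. The proof conditions on the first transition. It uses no fixed point
theorem, no optimality equation and no prior knowledge of the measurability of
the optimal value function. The optimality equation follows as a corollary.

\medskip\noindent Key words: discounted Markov decision processes,
semicontinuous models, policy iteration.
\end{abstract}

\section{Introduction}

Howard's policy iteration (PI) algorithm \cite{Howard} is one of the basic
methods of dynamic programming \cite{HL96,Put94}. It alternates between
computing the cost of a stationary policy and choosing a new policy that is
greedy for this cost. In models with lower semicontinuous one-step cost and
weakly continuous transition law, the cost of a policy need not be
semicontinuous, so the usual selection theorems do not provide the new policy.
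Yu and Bertsekas \cite{Yu15} avoid this obstacle by mixing value and policy
iteration. Vega-Amaya and Luque-V\'{a}squez \cite{VL23} instead improve with
respect to the lower semicontinuous envelope of the cost. Their main result
\cite[Theorem 4.2 and Corollary 4.3]{VL23} is that, under growth and
compactness-continuity conditions, the resulting costs decrease to the optimal
value function $V_{\ast}$, linearly in a weighted norm.

The shortest earlier argument we know for such a result is that of
\cite[Theorem 6.4.6]{Put94} and \cite[Corollary 4.3]{VL23}. It compares a step
of PI with a step of the dynamic programming operator $T$, and then uses that
$T$ contracts towards $V_{\ast}=TV_{\ast}$. Thus the control problem has to be
solved first. One shows that $T$ is a contraction of a complete space of
semicontinuous functions, applies Banach's theorem, and identifies the fixed
point with $V_{\ast}$ by a verification argument; this is
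\cite[Theorem 3.4]{VL23}, quoted there from \cite{HL99}. The proof of
\cite[Theorem 4.2]{VL23} also uses an interchange of limit and infimum and a
second verification argument. The recent abstract treatments
\cite{PSYang,PSYeh} are likewise built around a fixed point of $T$.

The present note removes these steps. Specifically, it proves the main result
of \cite{VL23} in full, under the same Conditions \ref{GC} and \ref{CC}
(Theorem \ref{PIA} below). The first-step formula for the cost of a policy is
used twice: for the improved policy it gives monotonicity, and for an
arbitrary policy it gives the rate. The only external result, apart from basic
measure theory and topology, is the standard selection theorem. It ensures
that the algorithm can be run, and plays no role in the estimates. The
optimality equation is then a consequence of the convergence (Corollary
\ref{OE}). The second result of \cite{VL23}, on the continuity of the cost of
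a best improvement policy, is not reproved, because it fails as stated (Example
\ref{EX}).

The ingredients are known. The algorithm and the inequality in Lemma \ref{L2}
are due to \cite{VL23}, and the subsequence argument in that lemma is the usual
proof of Berge's theorem. Inequality (\ref{MON}) is a weighted form of
Blackwell's conditions \cite{Black}. Conditioning on the first transition is
the classical proof of one half of the optimality equation
\cite[Chapter II]{Ross}. Closest to our use of it is Light
\cite[proof of Theorem 1]{Light}, who shows in this way that a measurable
bound on the value function remains a bound after applying $T$, and then
invokes Banach's theorem. The point of this note is that the same step, applied
to a bound with an error term, already is the convergence estimate for PI.

\section{Markov decision model}

The model $(X,A,\{A(x):x\in X\},Q,C)$ is that of \cite{VL23}. The state space
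$X$ and the action space $A$ are Borel spaces. The admissible action sets
$A(x)\subset A$ are nonempty, and $\mathbb{K}:=\{(x,a):x\in X,a\in A(x)\}$ is
a Borel set. The transition law $Q$ is a stochastic kernel on $X$ given
$\mathbb{K}$, and the one-step cost $C:\mathbb{K}\rightarrow\mathbb{R}$ is
measurable. Measurable always means Borel measurable.

A policy is a sequence $\pi=\{\pi_{n}\}$ of stochastic kernels on $A$ given
$H_{n}:=\mathbb{K}^{n}\times X$ such that $\pi_{n}(A(x_{n})|h_{n})=1$ for each
history $h_{n}=(x_{0},a_{0},\ldots,x_{n})\in H_{n}$. Write $\Pi$ for the set
of policies and $\mathbb{F}$ for the set of measurable $f:X\rightarrow A$ with
$f(x)\in A(x)$ for all $x$. Each $f\in\mathbb{F}$ is identified with the
stationary policy $a_{n}=f(x_{n})$. For $\pi\in\Pi$ and $(x,a)\in\mathbb{K}$,
the \emph{shifted policy} $\pi^{x,a}\in\Pi$ is given by
\[
\pi_{n}^{x,a}(\cdot|h_{n}):=\pi_{n+1}(\cdot|x,a,h_{n}).
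\]
A stationary policy coincides with all its shifts.

Let $E_{x}^{\pi}$ be the expectation for the process that starts at $x_{0}=x$
and is generated by the kernels $\pi_{0},Q,\pi_{1},Q,\ldots$ For a discount
factor $\alpha\in(0,1)$, put
\[
V_{\pi}(x):=E_{x}^{\pi}\sum_{k=0}^{\infty}\alpha^{k}C(x_{k},a_{k}),\qquad
V_{\ast}(x):=\inf_{\pi\in\Pi}V_{\pi}(x).
\]
A policy $\pi$ is optimal if $V_{\pi}=V_{\ast}$. For measurable $u$ such that
the integrals exist, and for $f\in\mathbb{F}$, write
\begin{align*}
Qu(x,a) &:=\int_{X}u(y)Q(dy|x,a), & Lu(x,a) &:=C(x,a)+\alpha Qu(x,a),\\
T_{f}u(x) &:=Lu(x,f(x)), & Tu(x) &:=\inf_{a\in A(x)}Lu(x,a).
\end{align*}
Finally, the lower semicontinuous envelope of a function $u$ on $X$ is
\[
u^{e}(x):=\sup_{r>0}\inf_{y\in B_{r}(x)}u(y),
\]
where $B_{r}(x)$ is the open ball of center $x$ and radius $r$. It is the
largest lower semicontinuous minorant of $u$. By its definition, for each $x$
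there is a sequence $y_{k}\rightarrow x$ with $u(y_{k})\rightarrow u^{e}(x)$.

\section{Lyapunov condition and preliminary results}

The hypotheses are Conditions 3.1 and 3.2 of \cite{VL23}.

\begin{condition}
\label{GC}There are a measurable function $W:X\rightarrow[1,\infty)$ and
constants $M>0$ and $\beta>1$ such that $\gamma:=\alpha\beta<1$ and
\[
|C(x,a)|\leq MW(x),\qquad QW(x,a)\leq\beta W(x)\qquad\forall(x,a)\in\mathbb{K}.
\]
\end{condition}

\begin{condition}
\label{CC}(a) The multifunction $x\rightarrow A(x)$ is compact-valued and
upper semicontinuous;

(b) $C$ is lower semicontinuous;

(c) $Qu$ is continuous on $\mathbb{K}$ whenever $u$ is bounded and continuous;

(d) $W$ and $QW$ are continuous.
\end{condition}

For any function $u$ on $X$, measurable or not, let
$\|u\|_{W}:=\sup_{x}|u(x)|/W(x)$. Denote by $B_{W}(X)$ the class of measurable
functions with finite norm, and by $L_{W}(X)$ the class of its lower
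semicontinuous members. Condition \ref{GC} gives
$E_{x}^{\pi}W(x_{k})\leq\beta^{k}W(x)$. Hence $V_{\pi}\in B_{W}(X)$, and both
$\|V_{\pi}\|_{W}$ and $\|V_{\ast}\|_{W}$ are at most $M/(1-\gamma)$.

\begin{remark}
\label{R1}\upshape Suppose that Condition \ref{GC} holds.

(a) If $u,w\in B_{W}(X)$, $c\geq0$ and $u\leq w+cW$, then integration with
respect to $Q$ gives
\begin{equation}
Lu(x,a)\leq Lw(x,a)+\gamma cW(x)\qquad\forall(x,a)\in\mathbb{K}.\label{MON}
\end{equation}

(b) Every policy satisfies the \emph{first-step formula}
\begin{equation}
V_{\pi}(x)=\int_{A(x)}LV_{\pi^{x,a}}(x,a)\,\pi_{0}(da|x);\label{FS}
\end{equation}
in particular, $V_{f}=T_{f}V_{f}$ for $f\in\mathbb{F}$. Indeed,
$E_{x}^{\pi}C(x_{k},a_{k})$ is by construction an iterated integral with
respect to $\pi_{0},Q,\ldots,Q,\pi_{k}$. For $k\geq1$, all the integrations
except the two outermost produce $E_{y}^{\pi^{x,a}}C(x_{k-1},a_{k-1})$, which
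is measurable in $(a,y)$ and at most $M\beta^{k-1}W(y)$ in absolute value.
Multiplying by $\alpha^{k}$ and summing over $k\geq0$ yields (\ref{FS}) by
dominated convergence.
\end{remark}

\begin{remark}
\label{R2}\upshape Suppose that Conditions \ref{GC} and \ref{CC} hold, and let
$u\in L_{W}(X)$.

(a) The function $Lu$ is lower semicontinuous. Indeed, with $m:=\|u\|_{W}$,
the function $u+mW$ is nonnegative and lower semicontinuous, so it is an
increasing limit of bounded continuous functions. By monotone convergence,
$Q(u+mW)$ is a supremum of continuous functions. Now write
$Lu=C+\alpha Q(u+mW)-\alpha mQW$.

(b) There is $g\in\mathbb{F}$ with $T_{g}u=Tu$. This follows by taking
$\ell=\exp(Lu)$ in the selection theorem \cite[Proposition D.5]{HL96}: under
Condition \ref{CC}(a), if $\ell:\mathbb{K}\rightarrow\mathbb{R}$ is lower
semicontinuous and bounded below, then some $g\in\mathbb{F}$ satisfies
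$\ell(x,g(x))=\min_{a\in A(x)}\ell(x,a)$ for all $x\in X$.
\end{remark}

\section{The policy iteration algorithm}

The algorithm of \cite{VL23} starts from any $f_{0}\in\mathbb{F}$ and repeats
the following steps for $n=0,1,\ldots$

\begin{description}
\item[Evaluation step.] Compute $v_{n}:=V_{f_{n}}$.

\item[Smoothing step.] Compute $v_{n}^{e}$.

\item[Improvement step.] Choose any $f_{n+1}\in\mathbb{F}$ with
$T_{f_{n+1}}v_{n}^{e}=Tv_{n}^{e}$.
\end{description}

The first lemma contains both the improvement property and the rate. It
requires no continuity.

\begin{lemma}
\label{L1}Suppose that Condition \ref{GC} holds. If $u\in B_{W}(X)$ and
$g\in\mathbb{F}$ satisfy $T_{g}u=Tu\leq u$, then
\[
V_{\ast}\leq V_{g}\leq Tu\leq V_{\ast}+\gamma\|u-V_{\ast}\|_{W}W.
\]
\end{lemma}

\begin{proof}
The first inequality holds by the definition of $V_{\ast}$. Let $c$ be the
least nonnegative number such that $V_{g}\leq u+cW$. By (\ref{FS}) and
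(\ref{MON}),
\[
V_{g}=T_{g}V_{g}\leq Tu+\gamma cW\leq u+\gamma cW.
\]
Thus $c\leq\gamma c$, so $c=0$, and the same line reads $V_{g}\leq Tu$.

Now let $d:=\|u-V_{\ast}\|_{W}$. Then $u\leq V_{\sigma}+dW$ for \emph{every}
policy $\sigma$, and in particular for the shifts of any $\pi\in\Pi$. By
(\ref{MON}),
\[
Tu(x)\leq Lu(x,a)\leq LV_{\pi^{x,a}}(x,a)+\gamma dW(x)\qquad\forall
(x,a)\in\mathbb{K}.
\]
Integrating with respect to $\pi_{0}(da|x)$ and using (\ref{FS}) gives
$Tu\leq V_{\pi}+\gamma dW$. Take the infimum over $\pi$.
\end{proof}

\medskip

The second lemma shows that smoothing produces a function to which the first
one applies.

\begin{lemma}
\label{L2}Suppose that Conditions \ref{GC} and \ref{CC} hold. For each
$f\in\mathbb{F}$, the function $u:=V_{f}^{e}$ belongs to $L_{W}(X)$ and
satisfies $Tu\leq u$.
\end{lemma}

\begin{proof}
Since $W$ is continuous, $-\|V_{f}\|_{W}W\leq u\leq V_{f}$, so
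$u\in L_{W}(X)$. Fix $x$ and take $y_{k}\rightarrow x$ with
$V_{f}(y_{k})\rightarrow u(x)$. By Condition \ref{CC}(a), the distance from
$f(y_{k})$ to the compact set $A(x)$ tends to zero. Passing to a subsequence,
$f(y_{k})\rightarrow a\in A(x)$. As $Lu$ is lower semicontinuous and
$T_{f}u\leq T_{f}V_{f}=V_{f}$,
\[
Tu(x)\leq Lu(x,a)\leq\liminf_{k\rightarrow\infty}Lu(y_{k},f(y_{k}))
\leq\lim_{k\rightarrow\infty}V_{f}(y_{k})=u(x).
\]
\end{proof}

\medskip

In particular, by Remark \ref{R2}(b), the improvement step can always be
carried out. Parts (a)--(c) of the next theorem are \cite[Theorem 4.2]{VL23},
and part (d) gives \cite[Corollary 4.3]{VL23}.

\begin{theorem}
\label{PIA}Suppose that Conditions \ref{GC} and \ref{CC} hold. For any
$f_{0}\in\mathbb{F}$, any choice of the improvement policies and all $n\geq0$:

(a) $v_{n}\geq v_{n}^{e}\geq Tv_{n}^{e}\geq v_{n+1}\geq v_{n+1}^{e}$;

(b) if $v_{n}^{e}=v_{n+1}$, then $v_{n}^{e}=V_{\ast}$ and $f_{n+1}$ is optimal;

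(c) the sequences $\{v_{n}\}$, $\{v_{n}^{e}\}$ and $\{Tv_{n}^{e}\}$ converge
to $V_{\ast}$ in the $W$-norm, and hence pointwise;

(d) $\|v_{n+1}-V_{\ast}\|_{W}\leq\gamma\|v_{n}-V_{\ast}\|_{W}
\leq\gamma^{n+1}\|v_{0}-V_{\ast}\|_{W}$.
\end{theorem}

\begin{proof}
By Lemma \ref{L2}, Lemma \ref{L1} applies to $u=v_{n}^{e}$ and $g=f_{n+1}$.
Therefore
\begin{equation}
V_{\ast}\leq v_{n+1}\leq Tv_{n}^{e}\leq v_{n}^{e}\leq v_{n}\label{CH}
\end{equation}
and
\begin{equation}
\|v_{n+1}-V_{\ast}\|_{W}\leq\gamma\|v_{n}^{e}-V_{\ast}\|_{W}
\leq\gamma\|v_{n}-V_{\ast}\|_{W}.\label{RT}
\end{equation}
These are (a) and (d), and (c) follows from (d) and (\ref{CH}). If
$v_{n}^{e}=v_{n+1}$, the first inequality in (\ref{RT}) forces
$v_{n+1}=V_{\ast}$, which proves (b).
\end{proof}

\medskip

The theorem is now proved. The optimality result that \cite{VL23} takes as its
starting point can be read off from it.

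\begin{corollary}
\label{OE}Suppose that Conditions \ref{GC} and \ref{CC} hold. Then $V_{\ast}$
is the only solution of $u=Tu$ in $L_{W}(X)$. A policy $g\in\mathbb{F}$ is
optimal if and only if $T_{g}V_{\ast}=TV_{\ast}$, and such a policy exists.
\end{corollary}

\begin{proof}
By Theorem \ref{PIA}(c), $V_{\ast}/W$ is a uniform limit of the lower
semicontinuous functions $v_{n}^{e}/W$, so $V_{\ast}\in L_{W}(X)$. By
(\ref{MON}), $\|Tv_{n}^{e}-TV_{\ast}\|_{W}\leq\gamma\|v_{n}^{e}-V_{\ast}\|_{W}$,
so $TV_{\ast}=\lim_{n}Tv_{n}^{e}=V_{\ast}$.

Let $u=Tu\in L_{W}(X)$, and let $g\in\mathbb{F}$ be any policy with
$T_{g}u=Tu$; there is one by Remark \ref{R2}(b). Lemma \ref{L1} gives
$V_{\ast}\leq V_{g}\leq u\leq V_{\ast}+\gamma\|u-V_{\ast}\|_{W}W$, whence
$u=V_{g}=V_{\ast}$. Conversely, if $g$ is optimal, then
$T_{g}V_{\ast}=T_{g}V_{g}=V_{\ast}=TV_{\ast}$.
\end{proof}

\begin{remark}
\upshape The statement of \cite[Theorem 4.2]{VL23} names only the growth
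condition, but Condition \ref{CC} is a standing assumption of that section,
and it cannot be omitted. Take $X=[0,1]$, $A(x)=A=\{0,1\}$, $W\equiv1$,
$Q(\cdot|x,a)=\delta_{a}$ and $C(x,a)=\mathbf{1}_{\{1\}}(x)$. The policy
$f\equiv1$ has cost $\mathbf{1}_{\{1\}}+\alpha/(1-\alpha)$, whose envelope is
constant. Hence the algorithm may repeat $f$ forever, although
$V_{\ast}=\mathbf{1}_{\{1\}}$.
\end{remark}

The second result of \cite{VL23}, Theorem 4.5 there, assumes in addition that
$C$ and $x\rightarrow A(x)$ are continuous. Its parts (a)--(c) assert that
$TV_{f_{0}}^{e}$ is continuous, that the multifunction of minimizers is upper
semicontinuous, and that some improvement policy has a continuous cost. The
argument takes $Qu$ to be continuous for $u\in L_{W}(X)$, whereas it is in
general only lower semicontinuous. The following example shows that all three
assertions can fail; Theorem \ref{PIA} is not affected.

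\begin{example}
\label{EX}\upshape Let $X=[0,1]$, $A(x)=A=\{0,1,2\}$, $\alpha=1/2$ and
$C(x,a)=a$. Action $1$ moves the state to $0$, and the other actions leave it
unchanged. All the hypotheses hold with $W\equiv1$, $M=2$ and $\beta=3/2$. Put
$I:=\mathbf{1}_{(0,1]}$ and $f_{0}:=2I$. Then $V_{f_{0}}=V_{f_{0}}^{e}=4I$, and
$LV_{f_{0}}^{e}(x,a)$ equals $2I(x)$, $1$ and $2+2I(x)$ for $a=0,1,2$,
respectively. The set of minimizers is $\{I(x)\}$, which is not upper
semicontinuous at $0$. The only improvement policy is $f_{1}=I$, and
$TV_{f_{0}}^{e}=V_{f_{1}}=I$ is discontinuous.
\end{example}

\begin{thebibliography}{99}

\bibitem{Black}D. Blackwell (1965), Discounted dynamic programming, Annals of
Mathematical Statistics 36, 226--235.

\bibitem{HL96}O. Hern\'{a}ndez-Lerma, J. B. Lasserre (1996), Discrete-Time
Markov Control Processes: Basic Optimality Criteria, Springer, New York.

\bibitem{HL99}O. Hern\'{a}ndez-Lerma, J. B. Lasserre (1999), Further Topics on
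Discrete-Time Markov Control Processes, Springer, New York.

\bibitem{Howard}R. A. Howard (1960), Dynamic Programming and Markov Processes,
Wiley, New York.

\bibitem{Light}B. Light (2023), The principle of optimality in dynamic
programming: a pedagogical note, arXiv:2302.08467 (version of October 2026).

\bibitem{PSYang}C. Peng, J. Stachurski, J. Yang (2026), Dynamic programming
without contractivity, arXiv:2606.12777.

\bibitem{PSYeh}C. Peng, J. Stachurski, C.-H. Yeh (2026), A general theory of
dynamic programming under long run discount conditions, arXiv:2612.38181.

\bibitem{Put94}M. L. Puterman (1994), Markov Decision Processes: Discrete
Stochastic Dynamic Programming, Wiley, New York.

\bibitem{Ross}S. M. Ross (1983), Introduction to Stochastic Dynamic
Programming, Academic Press, New York.

\bibitem{VL23}\'{O}. Vega-Amaya, F. Luque-V\'{a}squez (2023), A note on the
policy iteration algorithm for discounted Markov decision processes for a
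class of semicontinuous models, arXiv:2307.07038.

\bibitem{Yu15}H. Yu, D. P. Bertsekas (2015), A mixed value and policy
iteration method for stochastic control with universally measurable policies,
Mathematics of Operations Research 40, 926--968.

\end{thebibliography}

\end{document}
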